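# A short proof of practical stochastic stabilization under sample-and-hold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Osinenko and Yaremenko states that a bounded Markov policy for an Itô system remains practically stabilizing in mean when it is sampled fast enough and held. It assumes a smooth Lyapunov function with quadratic bounds and convex decay up to a constant, together with growth conditions on the coefficients. This paper gives a short proof under the same hypotheses. The Lyapunov function is augmented by a penalty that vanishes at both ends of a hold, and one application of Itô's formula yields a linear recursion for its mean. The admissible sampling time turns out not to depend on the initial state, and the mean Lyapunov function decays exponentially up to a residual level. One constant left undefined in the original statement is read here as a bound on the diffusion under held actions. An example shows that the statement is false if this constant bounds only the closed-loop diffusion.

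## I. Introduction

A digital controller keeps its output fixed between measurements, while noise continues to move the plant. Classical stochastic Lyapunov theory, as in Khasminskii [1] and Deng et al. [2], covers feedback that is updated continuously. Held, possibly discontinuous, feedback was analyzed for deterministic systems by Clarke et al. [3]. Sampled control of stochastic systems was studied by Mao [4] and recently by Sun et al. [5], who work with locally Lipschitz feedback and noise that vanishes at the origin. Osinenko and Yaremenko [6] allow a discontinuous policy and persistent noise. They consider

$$
dX_t=f(X_t,U_t)\,dt+\sigma(X_t,U_t)\,dW_t,\qquad X_0=x_0, \tag{1}
$$

with state in $\mathbb R^n$, control in $\mathbb R^m$ and a standard $d$-dimensional Brownian motion $W$. The aim of this paper is a simpler proof of their main result, [6, Theorem 1].

The proof in [6] separates two cases according to the mean value of the Lyapunov function. One case uses exit times, a stochastic mean value theorem and Jensen's inequality, and the other uses Grönwall's inequality. The first case also bounds $\|X_t-X_{k\delta}\|$ pathwise by a multiple of the time elapsed since the sample, which fails when the diffusion is nonzero there. The sequel [7, Theorem 2] restates the result and refers to [6] for the proof. We know of no other proof.

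**Contribution.** We prove the theorem by applying Itô's formula once, to

$$
L(X_s)+M(t-s)\|X_s-X_{k\delta}\|^2,\qquad k\delta\le s\le t,
$$

where $L$ is the Lyapunov function, $k\delta$ is the last sampling instant and $M$ is a constant. The second term vanishes at both endpoints, and its time derivative absorbs the error caused by holding the control. No case distinction, increment estimate or Grönwall-type lemma is needed. Under the hypotheses of [6] (Definition 3 and Remark 1 below), the argument also gives a sampling time valid for all initial states and a smaller residual radius.

The penalty is borrowed from deterministic sampled-data theory. Terms of this kind appear in Naghshtabrizi et al. [8], Fridman [9] and the looped functionals of Seuret [10]. Nešić et al. [11] use a clock-dependent weight on the sampling error of nonlinear systems. Passing from a generator inequality to a one-step recursion is familiar from the analysis of Euler schemes [12], [13].

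**Notation:** $\mathcal B_R$ is the closed ball of radius $R$ about the origin, and $\mathrm{Lip}_R$ is the least Lipschitz constant on it. Vectors carry the Euclidean norm, diffusion matrices the Frobenius norm, and Hessians the operator norm. Gradients are rows. We write $\wedge,\vee$ for minimum and maximum, $a^+=a\vee0$, and $\mathcal K,\mathcal K_\infty$ for the usual comparison classes.

**Abbreviations:** S&H stands for sample-and-hold, and SDE for stochastic differential equation.

## II. Preliminaries

The maps $f,\sigma$ and the policy $\mu:\mathbb R^n\to\mathbb R^m$ are Borel, and $\{\mathcal F_t\}$ is the augmented filtration of $W$. For a fixed action $u$, put

$$
\mathcal A^uL(x):=\nabla L(x)f(x,u)+\tfrac12\operatorname{tr}\big(\sigma(x,u)^\top\nabla^2L(x)\,\sigma(x,u)\big).
$$

The symbols $f^\mu(x)$, $\sigma^\mu(x)$ and $\mathcal A^\mu L(x)$ refer to the choice $u=\mu(x)$. The S&H mode with sampling time $\delta>0$ is the system (1) with

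$$
U_t=\mu(X_{k\delta}),\qquad k\delta\le t<(k+1)\delta. \tag{2}
$$

Let $\bar f^\mu_R,\bar\sigma^\mu_R,b_R,b'_R$ be the suprema over $\mathcal B_R$ of the norms of $f^\mu,\sigma^\mu,\nabla L,\nabla^2L$, and let

$$
\bar\sigma_R:=\sup_{x,y\in\mathcal B_R}\|\sigma(y,\mu(x))\|.
$$

The constants $\mathrm{Lip}_R(f)$ and $\mathrm{Lip}_R(\sigma)$ refer to the state argument and are common to all $u\in\mu(\mathcal B_R)$. Following [6], set $\Gamma^\mu_RL:=\bar f^\mu_R\Lambda_R$, where

$$
\Lambda_R:=\mathrm{Lip}_R(\nabla L)\bar f^\mu_R+b_R\mathrm{Lip}_R(f)+\bar\sigma_Rb'_R\mathrm{Lip}_R(\sigma)+\tfrac12(\bar\sigma^\mu_R)^2\mathrm{Lip}_R(\nabla^2L). \tag{3}
$$

All quantities in (3) are taken to be finite. They are nondecreasing in $R$.

*Remark 1.* The symbol $\bar\sigma_R$ occurs in [6] without a definition. In [7, Sec. II], $\bar\sigma$ bounds the diffusion over all actions. Restricting to held actions, as we do, can only decrease $\Gamma^\mu_RL$ and so weakens the hypothesis. Section IV shows that $\bar\sigma_R$ cannot be replaced by $\bar\sigma^\mu_R$.

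The following four notions are those of [6].

**Definition 1 (Stability in probability).** The origin is stable in probability if there is $\kappa\in\mathcal K$, tending to $1$ at infinity, such that every $\varepsilon>0$ admits $A,c>0$ with

$$
\mathbb P[X_t\in\mathcal B_{A+c\varepsilon}]\ge\kappa(\varepsilon)\qquad\text{for all }x_0\in\mathcal B_A,\ t\ge0.
$$

**Definition 2 ($(r,R)$-convergence in mean).** Trajectories $(r,R)$-converge in mean if $\limsup_{t\to\infty}\mathbb E\|X_t\|\le r$ for all $x_0\in\mathcal B_R$, and the reaching time $\inf\{t:\mathbb E\|X_t\|\le r\}$ has a uniform bound in terms of $r$ and $R$.

**Definition 3 (Stochastic Lyapunov pair).** A function $L\in\mathcal C^2$ and a policy $\mu$ form a stochastic Lyapunov pair if the following hold.

1. There are $\bar\alpha_1,\bar\alpha_2,\bar\Sigma>0$ and $\alpha_3\in\mathcal K_\infty$, with $v\mapsto\alpha_3(\sqrt v)$ convex, such that for all $x$
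$$
\bar\alpha_1\|x\|^2\le L(x)\le\bar\alpha_2\|x\|^2,\qquad \mathcal A^\mu L(x)\le-\alpha_3(\|x\|)+\bar\Sigma. \tag{4}
$$
2. There is $\alpha_4\in\mathcal K_\infty$, with $v\mapsto\alpha_4(\sqrt v)$ concave, such that $\Gamma^\mu_RL\le\alpha_4(R)$ for all $R$.
3. The policy takes values in a ball $\mathcal B_{K_\mu}$, and there is $K>0$ such that for all $x$ and all $u\in\mathcal B_{K_\mu}$
$$
x^\top f(x,u)+\tfrac12\|\sigma(x,u)\|^2\le K(1+\|x\|^2). \tag{5}
$$

*Remark 2.* An SDE whose coefficients are locally Lipschitz in the state and satisfy (5) has a unique global strong solution. This remains true when the coefficients and the initial state are random and known at the initial time [14, Theorem 3.1.1]. Applied on successive holds, this defines the trajectory of (1)–(2) for all $t\ge0$.

**Definition 4 (Practical stochastic stabilization in mean).** A policy practically stochastically stabilizes (1) in mean, with a residual radius $\rho$ depending on $\bar\Sigma$, if all $0<r<R$ admit $\bar\delta>0$ with the following property. For every $\delta\le\bar\delta$, the origin of (1)–(2) is stable in probability and the trajectories $(r\vee\rho,R)$-converge in mean.

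*Remark 3.* The radius used in [6], as written out in [7, Eq. (31)], is

$$
\rho=\sqrt{2\bar\alpha_2/\bar\alpha_1}\;\alpha_3^{-1}(\bar\Sigma+\bar\alpha_3), \tag{6}
$$

where $\bar\alpha_3>0$ is a freely chosen margin.

## III. Main theorem

**Theorem 1 (Practical stochastic stabilization).** *Let $(L,\mu)$ be a stochastic Lyapunov pair for (1). Take any $q>\alpha_3^{-1}(\bar\Sigma)$ and put $\ell:=\bar\alpha_2q^2$. There are $\bar\delta>0$ and $\lambda\ge\alpha_3(q)/(2\ell)$ such that, in the S&H mode with any $\delta\le\bar\delta$,*

$$
\mathbb E L(X_t)\le\ell+e^{-\lambda t}\,(L(x_0)-\ell)^+\qquad\text{for all }x_0\in\mathbb R^n,\ t\ge0. \tag{7}
$$

*Consequently, $\mu$ practically stochastically stabilizes (1) in mean with any residual radius*

$$
\rho>\sqrt{\bar\alpha_2/\bar\alpha_1}\;\alpha_3^{-1}(\bar\Sigma),
$$

*in particular with (6). The bound on the sampling time may be chosen independently of $r$ and $R$.*

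*Proof.* We first turn Definition 3 into three pointwise inequalities, (8)–(10), and then apply them along a hold.

**Settings.**

*Growth of $\Lambda_R$.* Convexity and concavity give $\alpha_3(s)\ge\alpha_3(1)s^2$ and $\alpha_4(s)\le\alpha_4(1)s^2$ for $s\ge1$. We touch $L$ from below by a plane, as in maximum principle arguments. Take a row vector $p$ with $\|p\|=\bar\alpha_1R$, and let $z$ minimize $L(z)-pz$ over $\mathbb R^n$. By (4), a minimizer exists and

$$
\bar\alpha_1\|z\|^2-\|p\|\|z\|\le L(z)-pz\le\min_w\big(\bar\alpha_2\|w\|^2-pw\big)=-\frac{\|p\|^2}{4\bar\alpha_2}.
$$

Hence $\bar\alpha_1R/(4\bar\alpha_2)\le\|z\|\le R$. Since $\nabla L(z)=p$ and $\nabla^2L(z)$ is positive semidefinite,

$$
\bar\alpha_1R\,\bar f^\mu_R\ge-pf^\mu(z)\ge-\mathcal A^\mu L(z)\ge\alpha_3\Big(\frac{\bar\alpha_1R}{4\bar\alpha_2}\Big)-\bar\Sigma.
$$

So $\bar f^\mu_R$ is at least a positive multiple of $R$ for large $R$. As $\bar f^\mu_R\Lambda_R\le\alpha_4(1)R^2$ and $\Lambda_R$ is nondecreasing, there is $C_0$ with $\Lambda_R\le C_0R$ for all $R\ge1$.

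*Effect of holding.* Consider a sampled state $x$, the action $u=\mu(x)$ and a current state $y$. Write $f_y=f(y,u)$, $\sigma_y=\sigma(y,u)$, $H_y=\nabla^2L(y)$, and likewise at $x$. Put

$$
\Delta:=\|y-x\|,\qquad N:=\sqrt{1+\|x\|^2+\Delta^2}.
$$

We claim that, for a constant $C>0$ independent of $x$ and $y$,

$$
\mathcal A^uL(y)\le\mathcal A^\mu L(x)+CN\Delta, \tag{8}
$$

$$
2(y-x)^\top f_y+\|\sigma_y\|^2\le CN^2. \tag{9}
$$

Take $R=2N$, so that $x,y\in\mathcal B_R$. The four terms of

$$
\begin{aligned}
\mathcal A^uL(y)-\mathcal A^\mu L(x)={}&(\nabla L(y)-\nabla L(x))f_x+\nabla L(y)(f_y-f_x)\\
&+\tfrac12\operatorname{tr}\big((\sigma_y+\sigma_x)^\top H_y(\sigma_y-\sigma_x)\big)+\tfrac12\operatorname{tr}\big(\sigma_x^\top(H_y-H_x)\sigma_x\big)
\end{aligned}
$$

are bounded by $\Delta$ times the four terms of (3). Their sum is thus at most $2C_0N\Delta$, which gives (8).

Next, (4) gives $L(0)=0$ and $\nabla L(0)=0$, and then $\bar\alpha_1R\le b_R\le R\,\mathrm{Lip}_R(\nabla L)$. Therefore

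$$
\|f_y\|\le\bar f^\mu_R+R\,\mathrm{Lip}_R(f)\le\Lambda_R/\bar\alpha_1\le2C_0N/\bar\alpha_1.
$$

By (5), $\|\sigma_y\|^2\le2K(1+\|y\|^2)+2\|y\|\|f_y\|$, and (9) follows.

*Linear decay.* Let $\beta$ be the slope of a supporting line of $v\mapsto\alpha_3(\sqrt v)$ at $q^2$, so that

$$
\alpha_3(\|x\|)\ge\alpha_3(q)+\beta(\|x\|^2-q^2).
$$

Taking $x=0$ shows that $\beta\ge\alpha_3(q)/q^2$. Choose $0<\eta\le\beta/2$ with $\eta(1+q^2)\le\alpha_3(q)-\bar\Sigma$, and set $\lambda:=(\beta-\eta)/\bar\alpha_2\ge\alpha_3(q)/(2\ell)$. Then (4) yields

$$
\mathcal A^\mu L(x)+\eta(1+\|x\|^2)\le(\beta-\eta)(q^2-\|x\|^2)\le\lambda(\ell-L(x)). \tag{10}
$$

Finally, put

$$
M:=\eta+\frac{C^2}{2\eta},\qquad\bar\delta:=\frac1\lambda\wedge\frac{\eta}{2MC}.
$$

**S&H analysis.**

Fix $\delta\le\bar\delta$ and $t\in[k\delta,(k+1)\delta]$. Assume inductively that $\mathbb EL(X_{k\delta})<\infty$, and define

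$$
V_s:=L(X_s)+M(t-s)\|X_s-X_{k\delta}\|^2,\qquad k\delta\le s\le t.
$$

Then $V_{k\delta}=L(X_{k\delta})$ and $V_t=L(X_t)$. With $x=X_{k\delta}$ and $y=X_s$, the drift of $V_s$ in Itô's formula is

$$
\begin{aligned}
&\mathcal A^uL(y)+M(t-s)\big(2(y-x)^\top f_y+\|\sigma_y\|^2\big)-M\Delta^2\\
&\qquad\le\mathcal A^\mu L(x)+CN\Delta+\tfrac\eta2N^2-M\Delta^2\\
&\qquad\le\mathcal A^\mu L(x)+\eta(N^2-\Delta^2)\\
&\qquad\le\lambda(\ell-L(x)).
\end{aligned}
$$

The first inequality uses (8), (9) and the choice of $\bar\delta$. The second uses $CN\Delta\le\frac\eta2N^2+\frac{C^2}{2\eta}\Delta^2$, and the third is (10). The resulting bound no longer involves the current state. Thus

$$
0\le V_s\le L(X_{k\delta})+\lambda(s-k\delta)\big(\ell-L(X_{k\delta})\big)+I_s,
$$

where the Itô integral $I_s$ is a local martingale with $I_{k\delta}=0$. The same display bounds $I_s$ below by the integrable variable $-L(X_{k\delta})-\ell$, so $\mathbb EI_t\le0$ by Fatou's lemma. Taking expectations at $s=t$ gives

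$$
\mathbb EL(X_t)-\ell\le\big(1-\lambda(t-k\delta)\big)\big(\mathbb EL(X_{k\delta})-\ell\big). \tag{11}
$$

Since $0\le1-\lambda h\le e^{-\lambda h}$ for $0\le h\le\delta$, induction on $k$ proves (7).

It remains to read off Definition 4. Given $\rho$ as in the statement, choose $q>\alpha_3^{-1}(\bar\Sigma)$ with $\ell<\bar\alpha_1\rho^2$. For any $R$ and any $x_0\in\mathcal B_R$, (4) and (7) give

$$
(\mathbb E\|X_t\|)^2\le\mathbb E\|X_t\|^2\le\big(\ell+\bar\alpha_2R^2e^{-\lambda t}\big)/\bar\alpha_1.
$$

The right side stays below $\rho^2$ after a time that is independent of $x_0\in\mathcal B_R$ and $\delta\le\bar\delta$. This proves $(r\vee\rho,R)$-convergence in mean. It is also at most $S^2:=(\ell+\bar\alpha_2R^2)/\bar\alpha_1$ at all times, so Markov's inequality gives

$$
\mathbb P\big[\|X_t\|\le S(1+\varepsilon)\big]\ge\frac{\varepsilon^2}{1+\varepsilon^2}=:\kappa(\varepsilon).
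$$

Definition 1 therefore holds with $A=R$ and $c=S(1+\varepsilon)/\varepsilon$. ∎

The explicit reaching time given in the proof in [6] also follows from (7).

**Corollary 1.** *Let $(L,\mu)$ be a stochastic Lyapunov pair, let $0<r<R$, and let $\rho$ be given by (6). Put $l^*:=\bar\alpha_1(r\vee\rho)^2$ and $\bar L:=\sup_{\mathcal B_R}L$. For all sufficiently small $\delta$ and all $x_0\in\mathcal B_R$,*

$$
\mathbb E\|X_t\|\le r\vee\rho\qquad\text{whenever }t\ge2(\bar L-l^*)^+/\bar\alpha_3.
$$

*Proof.* Choose $q$ so that $\ell=l^*/2$. Then $\alpha_3(q)\ge\bar\Sigma+\bar\alpha_3$, so Theorem 1 applies with $\lambda\ge\bar\alpha_3/l^*$. For the stated $t$ we have $e^{\lambda t}\ge1+\lambda t\ge(\bar L-\ell)/\ell$. Now (7) gives $\bar\alpha_1(\mathbb E\|X_t\|)^2\le2\ell=l^*$. ∎

*Remark 4.* The bound in [6] is $(4\bar L-3l^*)/(2\bar\alpha_3)$, stated for a starting ball that contains the target ball. In that case $\bar L\ge l^*$, and the bound of Corollary 1 is smaller.

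## IV. Generalizations and limitations

Inequality (11) concerns a single hold. Theorem 1 therefore holds, with the same constants, for any deterministic sampling instants $0=t_0<t_1<\cdots$ that tend to infinity and have gaps at most $\bar\delta$.

On the other hand, the growth condition has to account for the diffusion under held actions. The example below justifies the reading in Remark 1 and is not used in the proof of Theorem 1.

Let $x=(y,z)\in\mathbb C\times\mathbb R\cong\mathbb R^3$, and put

$$
\mu(x):=|z|\wedge1,\qquad g(x,u):=4\wedge\big(|y|\,|u-\mu(x)|\big).
$$

Writing $g_t=g(X_t,U_t)$, consider

$$
dY_t=-Y_t\,dt+g_tY_t\,(dW^1_t+i\,dW^2_t),\qquad dZ_t=-Z_t\,dt. \tag{12}
$$

The coefficients are locally Lipschitz, (5) holds with $K=15$, and $\sigma^\mu\equiv0$. For $L(x)=\|x\|^2$ we have $\mathcal A^\mu L(x)=-2\|x\|^2$. If $\bar\sigma_R$ is replaced by $\bar\sigma^\mu_R$ in (3), then $\Gamma^\mu_RL=4R^2$ and all conditions of Definition 3 are met.

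Fix any $\delta>0$ and start the S&H system at $(1,1)$. Then $Z_t=e^{-t}$, and

$$
Q_t:=|Y_t|Z_t=\exp\Big(-2t+\int_0^tg_s\,dW^1_s\Big),\qquad g_t=4\wedge\big((e^{t-k\delta}-1)Q_t\big)
$$

on the $k$th hold. Since $g$ is bounded, $Q_t$ has finite moments of all orders. Its drift is $(g_t^2/2-2)Q_t$, which is always at least $-2Q_t$. On the second half of a hold, $g_t=4$ whenever $Q_t\ge8/\delta$, so the drift there is at least $6Q_t-64/\delta$. Integrating over the two halves gives a constant $D$, depending only on $\delta$, such that

$$
\mathbb E\big[Q_{(k+1)\delta}-D\mid\mathcal F_{k\delta}\big]\ge e^{2\delta}(Q_{k\delta}-D). \tag{13}
$$

The event $\{Q_\delta>D\}$ has positive probability. To see this, let $a>0$. By Girsanov's theorem there is a measure $\mathbb P_a$, equivalent to $\mathbb P$ on $\mathcal F_\delta$, under which $\tilde W_t=W^1_t-at$ is a Brownian motion. For $t\le\delta$ we have $\log Q_t\ge-2\delta+\int_0^tg_s\,d\tilde W_s$, and this integral has $\mathbb P_a$-mean zero and variance at most $16\delta$. By Chebyshev's inequality,

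$$
\mathbb P_a\big[\log Q_t\ge-2\delta-8\sqrt\delta\,\big]\ge\tfrac34.
$$

Hence $\mathbb E_ag_t$ has a positive lower bound on $[\delta/2,\delta)$ that does not depend on $a$, and

$$
\mathbb E_a\log Q_\delta=-2\delta+a\int_0^\delta\mathbb E_ag_t\,dt\longrightarrow\infty\qquad\text{as }a\to\infty.
$$

So $Q_\delta\le D$ cannot hold almost surely. Iterating (13) on $\{Q_\delta>D\}$ now gives

$$
\mathbb E\|X_{k\delta}\|\ge\mathbb EQ_{k\delta}\ge e^{2(k-1)\delta}\,\mathbb E(Q_\delta-D)^+\longrightarrow\infty.
$$

We have proved the following.

**Proposition 1.** *If $\bar\sigma_R$ is replaced by $\bar\sigma^\mu_R$ in (3), the system (12) has a stochastic Lyapunov pair, yet its S&H trajectory from $(1,1)$ is unbounded in mean for every $\delta>0$.*

The proof of Theorem 1 uses the smoothness of $L$. It does not cover the separate results of [6], [7] on non-smooth control Lyapunov functions under bounded noise.
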